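\documentclass[a4paper]{article}
\usepackage{fullpage,microtype,amsmath,amssymb,amsthm,enumerate,tikz,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\tikzset{var/.style={circle,draw,fill=white,inner sep=0.5pt,minimum size=14pt,font=\scriptsize},
cls/.style={rectangle,draw,fill=black!12,inner sep=1pt,minimum size=13pt,font=\scriptsize}}

\title{A Degree Dichotomy for Positive Planar Exact Satisfiability\\ under 3-Connectivity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact satisfiability problem asks for a truth assignment with exactly one true literal in every clause. For clauses of size three it is called 1-in-3-SAT. We consider formulas without negations whose clause-variable incidence graph is planar and 3-connected, and classify the problem for every set of allowed clause sizes and every set of allowed variable frequencies. In each case the problem is either NP-complete or has no satisfiable instance. For 1-in-3-SAT, it is NP-complete if the allowed frequencies include 3, or 4, or both 5 and 6, and it has no satisfiable instance otherwise. The hardness for frequency 3 answers a question of Hasan, Mondal and Rahman. The hardness for frequency 4 disproves their statement that even frequencies guarantee satisfiability, and we also give a counterexample with 12 variables. Under the Exponential Time Hypothesis, none of the NP-complete cases can be solved in $2^{o(\sqrt N)}$ time on incidence graphs with $N$ vertices, which is tight.
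\end{abstract}

\section{Introduction}\label{sec:intro}
A Boolean formula in conjunctive normal form is \emph{positive} if it has no negated variables. We write its clauses as tuples of distinct variables, e.g., $(x_1,x_2,x_3)\wedge(x_2,x_4,x_5)$, and identify true with 1 and false with 0. Throughout the paper, a \emph{solution} is an assignment that makes exactly one variable of each clause true, and a formula is \emph{satisfiable} if it has a solution. Deciding satisfiability in this sense is the \emph{exact satisfiability} problem, or \emph{1-in-$k$-SAT} if all clauses have size $k$. It is the same as the exact cover problem, with clauses as elements and variables as sets. Schaefer~\cite{Sch} proved that positive 1-in-3-SAT is NP-complete.

The \emph{SAT graph} of a formula is the bipartite graph that joins each clause to its variables. A formula is called planar, cubic or 3-connected if its SAT graph is. The \emph{frequency} of a variable is the number of clauses that contain it. Planar 3-SAT is NP-complete~\cite{Lic}, also for 3-connected formulas with frequencies at most 4~\cite{Kra}. Planar 1-in-3-SAT is NP-complete~\cite{DF}, also for positive formulas~\cite{HMRS,Lar,MuR}.

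Exact frequencies are convenient in geometric reductions and have been studied repeatedly. Moore and Robson~\cite{MR} proved that positive planar 1-in-3-SAT is NP-complete when all frequencies are 3, and the counting version is covered by a dichotomy of Cai and Fan~\cite{CF}. With unrestricted clause sizes, Cai, Fu, Guo and Williams~\cite{CFGW} showed that the solutions of positive planar formulas can be counted in polynomial time if the allowed frequencies have greatest common divisor at least 5. Otherwise counting is \#P-hard, provided that some frequency above 2 is allowed. Recently, the MIT Hardness Group~\cite[Corollary~3.18]{MIT1} showed that the planar decision problem with a single frequency $d$ is NP-hard for $d=3,4$ and is in P for all other $d$. A related orientation problem is NP-hard on 2-connected planar graphs~\cite{MIT2}. None of these exact-frequency hardness results is stated for 3-connected graphs.

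Hasan, Mondal and Rahman~\cite{HMR} studied positive planar 1-in-3-SAT under the 3-connectivity constraint. They gave an NP-hardness reduction for frequencies at most 4, and asked whether frequency exactly 3 is also hard~\cite[Open Problem~3]{HMR}. They further stated that every such formula with only even frequencies is satisfiable~\cite[Section~6]{HMR}.

How far can their hardness result be pushed? The connectivity cannot be raised, because a planar bipartite graph has a vertex of degree at most 3. We determine exactly how far the degrees can be restricted. All degrees in a 3-connected graph are at least 3, so let $K,D\subseteq\{3,4,5,\ldots\}$. A \emph{$(K,D)$-formula} is a nonempty positive formula with all clause sizes in $K$ and all frequencies in $D$. For infinite sets, we treat this condition as a promise on the input.

\begin{theorem}\label{th:main}
Let $K,D\subseteq\{3,4,5,\ldots\}$. Exact satisfiability of planar 3-connected $(K,D)$-formulas is NP-complete in each of the following cases:
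\begin{enumerate}[(a)]
\item $3\in D$, and $K$ contains at least one of $3,4,5$;
\item $4\in D$ and $3\in K$;
\item $\{5,6\}\subseteq D$ and $3\in K$.
\end{enumerate}
In these cases counting the solutions is \#P-complete, and under the Exponential Time Hypothesis (ETH) satisfiability cannot be decided in $2^{o(\sqrt N)}$ time, where $N$ is the number of vertices of the SAT graph. In all other cases no planar $(K,D)$-formula is satisfiable, whether or not it is 3-connected.
\end{theorem}

The time bound is tight, since standard dynamic programming over planar separators~\cite{LT} takes $2^{O(\sqrt N)}$ time.

\paragraph{Contributions:} Theorem~\ref{th:main} combines the following results.
\begin{enumerate}
\item Every satisfiable positive planar formula whose SAT graph has minimum degree at least 3 obeys $4n_3+4n_4+n_6\ge 20$, where $n_d$ is the number of variables of frequency $d$. This bound is attained. It rules out solutions for $D=\{5\}$, and also for sets such as $D=\{5,7\}$ that lie on the hard side of the criterion of~\cite{CFGW}.
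\item Positive planar 3-connected 1-in-3-SAT is NP-complete when all frequencies are 3. This answers Open Problem~3 of~\cite{HMR} and strengthens the theorem of Moore and Robson.
\item It is also NP-complete when all frequencies are 4. Hence the even-frequency statement of~\cite{HMR} is false. We give a small counterexample and locate the gap in its proof.
\item It is also NP-complete when all frequencies are 5 or 6, although neither frequency alone admits a satisfiable instance.
\item Positive planar 3-connected 1-in-4-SAT and 1-in-5-SAT are NP-complete when all frequencies are 3.
\end{enumerate}

Section~\ref{sec:pre} collects the tools. Sections~\ref{sec:unsat}--\ref{sec:long} prove the five results in the order listed, and Section~\ref{sec:long} ends with the proof of Theorem~\ref{th:main}. Section~\ref{sec:con} lists open problems.

\section{Preliminaries}\label{sec:pre}
Graphs are simple unless they are called multigraphs. Formulas are nonempty, and each variable appears in some clause. A polynomial-time reduction is \emph{linear} if its output has size linear in its input, and \emph{parsimonious} if it preserves the number of solutions. Our reductions start from the following result.

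\begin{lemma}[{Lichtenstein~\cite{Lic}; Hunt et al.~\cite[Theorems 3.2 and 3.8]{HMRS}}]\label{lem:source}
There is a parsimonious reduction from 3-SAT to positive planar 1-in-3-SAT that maps a formula with $s$ clauses to a formula with $O(s^2)$ clauses.
\end{lemma}
The size bound holds because the cited reductions replace each of $O(s^2)$ crossings, and then each clause, by a formula of constant size.

A \emph{gadget} is a plane graph with dangling edges, called \emph{ports}, in its outer face. A vertex with a port is a \emph{terminal}. The \emph{closure} of a gadget is obtained by joining all its ports to one new vertex. A gadget is \emph{solid} if it has at least three ports, no two ports are at the same vertex, and its closure is 3-connected. The last condition says that the gadget is 2-connected and that, after any two of its vertices are deleted, every component contains a terminal.

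Part (i) of the next lemma is a standard fact, close to~\cite[Lemma~1]{HMR}.

\begin{lemma}\label{lem:con}
Each of the following operations produces a simple 3-connected graph.
\begin{enumerate}[(i)]
\item Replace a vertex $v$ of a 3-connected graph $G$ by a solid gadget $H$, whose ports become the edges at $v$.
\item Add a solid gadget $H$ to a 3-connected graph $G$ and join all its ports to vertices of $G$, using at least three distinct vertices.
\item Replace every vertex of a loopless 3-edge-connected multigraph $M$ without a cut vertex by a solid gadget.
\end{enumerate}
\end{lemma}
\begin{proof}
The results are simple because ports are at distinct vertices. Delete any two vertices.

For (i) and (ii), let $G_0$ be $G-v$ and $G$, respectively. If both deleted vertices are in $H$, then every remaining component of $H$ has an edge to the connected graph $G_0$. If exactly one is in $H$, then $H$ and $G_0$ both stay connected, and one of three disjoint edges between them survives. Suppose that neither is in $H$. In (i), contracting $H$ gives $G$ minus two vertices, which is connected. In (ii), $G$ stays connected and $H$ keeps a neighbor in it.

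For (iii), suppose first that both deleted vertices are in one gadget. The other gadgets form a connected graph, and every remaining component of this gadget has an edge to them. Otherwise every gadget stays connected and at most two edges of $M$ are lost, which does not disconnect $M$.
\end{proof}

The \emph{radial graph} $R(P)$ of a plane graph $P$ is its vertex-face incidence graph. It is planar, and we regard it as a SAT graph whose variables are the vertices of $P$ and whose clauses are the faces. The next lemma is well known (see, e.g.,~\cite{BGG}). Here and later we use that a 3-connected graph stays connected when at most two elements, each a vertex or an edge, are deleted.

\begin{lemma}\label{lem:radial}
If $P$ is a 3-connected plane graph, then $R(P)$ is 3-connected.
\end{lemma}
\begin{proof}
Delete two vertices of $R(P)$. From $P$, delete those of the two that are vertices of $P$. If both are faces, delete instead their common edge, of which there is at most one. The rest of $P$ is connected, and each of its edges lies on a surviving face. Hence the surviving vertices of $P$ lie in one component of what remains of $R(P)$. Every surviving face is adjacent to one of them.
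\end{proof}

When a gadget consists of variables and clauses, a port at a variable is an \emph{output} and carries the value of that variable. A port at a clause is an \emph{input} and stands for an outside variable of that clause. Ports count towards frequencies and clause sizes. A solution of the gadget assigns values to its variables and inputs so that each clause has exactly one true entry.

\section{Positive Planar Formulas without Solutions}\label{sec:unsat}
In this section we show that a solution forces the presence of certain frequencies. Euler's formula is also the basis of the algorithms for frequency 5 in~\cite{CFGW,MIT1}. We combine it with a parity argument around the false variables.

\begin{theorem}\label{th:euler}
Let $\Phi$ be a satisfiable positive planar formula in which all clause sizes and frequencies are at least 3, and let $n_d$ be the number of its variables of frequency $d$. Then $4n_3+4n_4+n_6\ge 20$.
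\end{theorem}
\begin{proof}
By passing to a component, we may assume that the SAT graph is connected. Fix a plane embedding and a solution. Let there be $n$ variables, $m$ clauses, $e$ edges and $f$ faces. Write $d_x$ for the frequency of $x$ and $k_c$ for the size of $c$. Write $2j_F$ for the length of the boundary walk of a face $F$, so that $j_F\ge2$. Put
\[
\alpha=\sum_F(j_F-2)=e-2f,\qquad \beta=\sum_c(k_c-3)=e-3m\ge0 .
\]
Euler's formula $n+m-e+f=2$ gives
\begin{equation}\label{eq:euler}
\sum_x(6-d_x)=6n-e=12+3\alpha+2\beta .
\end{equation}
Let $q$ be the number of false variables of odd frequency. We claim that $q\le2\alpha+\beta$.

List the variables on the boundary walk of a face as a cyclic sequence $x_1,\ldots,x_j$. Call position $i$ \emph{mixed} if $x_i$ is false and exactly one of $x_{i-1},x_{i+1}$ is true. If $j=2$, then no position is mixed, as $x_{i-1}=x_{i+1}$. If $j=3$, then at most two are, as a mixed position requires a true variable in the sequence. If $j\ge4$, then at most $j\le2(j-2)$ are. Thus there are at most $2\alpha$ mixed positions in total.

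Call an edge $xc$ \emph{remote} if $x$ is false and is not next to the true variable in the cyclic order around $c$. A clause $c$ has $k_c-3$ remote edges, so there are $\beta$ in total.

Now let $x$ be false. For each of the $d_x$ positions at which $x$ occurs, count the true variables at the two neighboring positions. The sum of these counts is the number of non-remote edges at $x$. It also has the parity of the number of mixed positions of $x$. So if $d_x$ is odd, then $x$ has a remote edge or a mixed position. This proves the claim.

The claim and \eqref{eq:euler} give $10\sum_x(6-d_x)-15q\ge120$. The frequencies of the true variables sum to $m$, so
\[
\sum_{x\text{ false}}d_x-2\sum_{x\text{ true}}d_x=e-3m\ge0 .
\]
Adding these two inequalities and dividing by 3, we obtain
\[
\sum_{x\text{ true}}(20-4d_x)+\sum_{\substack{x\text{ false}\\ d_x\text{ even}}}(20-3d_x)+\sum_{\substack{x\text{ false}\\ d_x\text{ odd}}}(15-3d_x)\ \ge\ 40 .
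\]
A variable contributes at most 8 if its frequency is 3 or 4, at most 2 if it is 6, and at most 0 otherwise.
\end{proof}

Two 3-connected formulas $R(P)$ attain the bound. In the first, $P$ is the triangular bipyramid. Here $n_3=2$ and $n_4=3$, and the two apexes are true. In the second, $P$ is the dodecahedron with a new vertex in each face, joined to the five vertices of that face. Here $n_5=12$ and $n_6=20$, and the new vertices are true.

\section{Positive Planar 3-Connected 1-in-3-SAT with Frequency Three}\label{sec:three}
In this section we prove hardness for cubic formulas.

\subsection{Outline of the Reduction}
We first make the SAT graph 2-connected, with no control over the frequencies. We then replace each variable by a directed cycle through its clauses, and each clause by a gadget through which three such cycles pass. The gadget has one unwanted state, which a global count excludes.

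\subsection{Construction of the Track Graph}
The next proof forces variables to be false with an odd wheel. The smallest such wheel is used for the same purpose in~\cite{HMRS,MuR}.

\begin{lemma}\label{lem:two}
There is a linear parsimonious reduction from positive planar 1-in-3-SAT to its restriction to 2-connected formulas.
\end{lemma}
\begin{proof}
Fix a plane embedding. On each edge $e=xc$, place new variables $y_e$ and $x_e$, and replace $x$ by $x_e$ in $c$. On each of the two sides of $e$, draw clauses $(x,y_e,\ast)$ and $(y_e,x_e,\ast)$, where $\ast$ is a blank entry.

A face $F$ with $\ell$ edge sides now has $2\ell$ blanks facing it. Place in $F$ a \emph{wheel} with variables $t,z_0,\ldots,z_{2\ell}$ and clauses $(t,z_i,z_{i+1})$, with indices modulo $2\ell+1$. A point of $F$ can be joined to all the blanks by noncrossing curves. Following their cyclic order, we fill the blanks with distinct variables $z_i$, and the graph stays planar.

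If $t$ were false, then the $z_i$ would alternate around an odd cycle. Hence $t$ is true and all $z_i$ are false. The new clauses along $e$ then say exactly that $y_e=1-x$ and $x_e=x$. So the reduction is parsimonious, and it is clearly linear.

Delete any one vertex. Each wheel is 2-connected and so stays connected. Distinct wheels on the two sides of $e$ are joined by two disjoint paths, one through $x$ and one through $x_e$. Since the dual of a plane graph is connected, all surviving wheel vertices lie in one component. Every variable outside the wheels has two paths to wheels that share only their first vertex. Hence all surviving variables lie in this component, and so do all surviving clauses.
\end{proof}

Let $G$ be a 2-connected plane SAT graph with clauses of size 3. For each variable $x$, let $c_1,\ldots,c_d$ be its clauses in cyclic order, where $d\ge2$. Draw a cycle $L_x=c_1c_2\cdots c_d$ whose edge $c_ic_{i+1}$ runs alongside the path $c_i\,x\,c_{i+1}$. We call $L_x$ the \emph{track} of $x$. Deleting the variables leaves a loopless 6-regular plane multigraph $M$, the \emph{track graph}.

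Each track bounds a face of $M$, namely the one that contained its variable. The six edges at a clause form three consecutive pairs, one for each track through it. We direct each track so that its face is on the right. Then incoming and outgoing edges alternate around every vertex.

\begin{lemma}\label{lem:track}
The track graph has no cut vertex and is 3-edge-connected.
\end{lemma}
\begin{proof}
For every clause $c$, the graph $G-c$ and all graphs $L_x-c$ are connected. Hence $M-c$ is connected. Now split the clauses into two nonempty sets. Since $G$ is 2-connected, at least two variables have clauses in both sets. Each of their tracks has at least two edges between the sets.
\end{proof}

\subsection{Clause Gadgets}
The \emph{prism gadget} has variables $a_i,b_i$, inputs $p_i$, and clauses
\[
B_i=(a_i,b_{i+1},b_{i+2}),\qquad C_i=(p_i,a_{i+2},b_{i+1})\qquad(i=1,2,3),
\]
with indices modulo 3. Each $a_i$ has an output $q_i$. Every frequency is 3.

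Figure~\ref{fig:small}(a) shows the embedding. The vertices of the hexagon $b_2B_1b_3B_2b_1B_3$ are joined, in this order, to the terminals $C_1,a_1,C_2,a_2,C_3,a_3$. The remaining edges are $a_iC_{i+1}$. Thus the ports have cyclic order $p_1,q_1,p_2,q_2,p_3,q_3$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.9]
\foreach \i/\j/\t in {1/2/0,2/3/120,3/1/240}{
 \node[var] (b\j) at (\t:0.9) {$b_\j$};
 \node[cls] (B\i) at (\t+60:0.9) {$B_\i$};
 \node[cls] (C\i) at (\t:1.8) {$C_\i$};
 \node[var] (a\i) at (\t+60:1.8) {$a_\i$};
 \draw[<-] (C\i)--(\t:2.55); \node at (\t:2.8) {$p_\i$};
 \draw[->] (a\i)--(\t+60:2.55); \node at (\t+60:2.8) {$q_\i$};
 \draw (b\j)--(C\i) (B\i)--(a\i);}
\draw (b2)--(B1)--(b3)--(B2)--(b1)--(B3)--(b2) (a1)--(C2) (a2)--(C3) (a3)--(C1);
\node at (0,-2.9) {(a)};
\end{tikzpicture}\qquad
\begin{tikzpicture}[scale=.9]
\node[cls] (o) at (0,0) {};
\foreach \i/\t in {1/0,2/120,3/240}{
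 \node[var] (b\i) at (\t:1.5) {$b_\i$};
 \node[cls] (U\i) at (\t+180:1.5) {$U_\i$};
 \draw[->] (b\i)--(\t:2.4); \node at (\t:2.7) {$q_\i$};
 \draw[<-] (U\i)--(\t+180:2.4); \node at (\t+180:2.7) {$p_\i$};
 \draw (o)--(b\i);}
\draw (b1)--(U3)--(b2)--(U1)--(b3)--(U2)--(b1);
\node at (0,-2.9) {(b)};
\end{tikzpicture}
\caption{(a) The prism gadget. (b) The crossing gadget of Section~\ref{sec:four}. Squares are clauses.}\label{fig:small}
\end{figure}

\begin{lemma}\label{lem:prism}
The prism gadget is solid and has exactly four solutions. Three of them have $p=q=(1,0,0)$, $p=q=(0,1,0)$ and $p=q=(0,0,1)$. The fourth has $p=(0,0,0)$ and $q=(1,1,1)$.
\end{lemma}
\begin{proof}
The gadget is a hexagon with three ears, so it is 2-connected. Each hexagon vertex has three paths to terminals that share only their first vertex: one direct, and one through each of its neighbors on the hexagon. Hence the gadget is solid.

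The clauses $B_i$ allow at most one $b_i$ to be true. If exactly one is true, then the clauses hold if and only if $a_i=b_i$ and $p_i=b_i$ for all $i$. If none is true, then they hold if and only if $a_i=1$ and $p_i=0$ for all $i$.
\end{proof}

\begin{theorem}\label{th:three}
There is a linear parsimonious reduction from positive planar 1-in-3-SAT to its restriction to 3-connected formulas in which every variable has frequency 3.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:two}, we may start with a 2-connected formula $\Phi$. Replace each vertex of its track graph $M$ by a prism gadget, reflected if necessary, so that $p_i$ and $q_i$ are the incoming and outgoing edges of the same track. Each edge of $M$ joins an output to an input, so we obtain a positive planar cubic formula $\Phi'$. It is 3-connected by Lemmas~\ref{lem:con}(iii), \ref{lem:track} and~\ref{lem:prism}.

In a solution of $\Phi'$, the total numbers of true inputs and of true outputs are equal, because both count the true edges of $M$. The fourth solution of a gadget has more true outputs than true inputs, and the other three are balanced. Therefore no gadget uses the fourth solution. It follows that each track carries one value, and that exactly one track through each clause is true. These values form a solution of $\Phi$. Conversely, by Lemma~\ref{lem:prism}, each solution of $\Phi$ arises from exactly one solution of $\Phi'$.
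\end{proof}

\section{Positive Planar 3-Connected 1-in-3-SAT with Frequency Four}\label{sec:four}
In this section we express a covering problem for closed curves by formulas of frequency 4. This gives both a small unsatisfiable formula and the hardness result.

\subsection{Crossing Gadgets}
In a 6-regular plane multigraph, two edges at a vertex are \emph{opposite} if they are three steps apart in the cyclic order. By always continuing along the opposite edge, we partition the edges into closed trails, called \emph{strands}. A \emph{strand cover} is a set of strands that together pass through every vertex exactly once.

The \emph{crossing gadget} has variables $b_1,b_2,b_3$, inputs $p_1,p_2,p_3$, and clauses
\[
(b_1,b_2,b_3),\qquad U_1=(p_1,b_2,b_3),\qquad U_2=(b_1,p_2,b_3),\qquad U_3=(b_1,b_2,p_3).
\]
Each $b_i$ has an output $q_i$, so its frequency is 4. See Figure~\ref{fig:small}(b). This pattern of four triples is familiar from padding arguments for exact cover (cf.~\cite{Gon}), and copying a value by two clauses that share two variables also appears in~\cite{Pil}. What we need is the order of the ports.

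\begin{lemma}\label{lem:strand}
Let $M$ be a loopless 3-edge-connected 6-regular plane multigraph without a cut vertex. Its vertices can be replaced by crossing gadgets so as to give a positive planar 3-connected 1-in-3-SAT formula with all frequencies 4, whose solutions are in bijection with the strand covers of $M$.
\end{lemma}
\begin{proof}
The gadget consists of the hexagon $b_1U_3b_2U_1b_3U_2$ of terminals and a center with three neighbors on it, so it is solid. Its inputs and outputs alternate, and $p_i$ is opposite to $q_i$. Comparing $U_i$ with the central clause gives $p_i=q_i$. Hence the gadget has three solutions, one for each choice of a single true pair of opposite ports.

Since all degrees of $M$ are even, its faces can be properly colored black and white. Direct each edge so that its black face is on the right. Incoming and outgoing edges then alternate at every vertex, so we can insert the gadgets with every edge joining an output to an input. Lemma~\ref{lem:con}(iii) gives 3-connectivity. The true edges of a solution form a strand cover, and every strand cover determines one solution.
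\end{proof}

\subsection{An Unsatisfiable Formula with Even Frequencies}
Double every edge of the plane graph $K_4$. For each triangular face, the three edges parallel to its sides form a strand. Every strand thus passes through three of the four vertices, and there is no strand cover. Lemma~\ref{lem:strand} gives the following planar 3-connected formula, with one row for each vertex and one letter for each strand:
\[
\begin{array}{cccc}
(a_1,b_1,c_1)&(a_3,b_1,c_1)&(a_1,b_4,c_1)&(a_1,b_1,c_2)\\
(a_2,c_2,d_2)&(a_1,c_2,d_2)&(a_2,c_4,d_2)&(a_2,c_2,d_3)\\
(a_3,b_3,d_3)&(a_2,b_3,d_3)&(a_3,b_1,d_3)&(a_3,b_3,d_4)\\
(b_4,c_4,d_4)&(b_3,c_4,d_4)&(b_4,c_1,d_4)&(b_4,c_4,d_2)
\end{array}
\]
Each of its 12 variables has frequency 4. Its clauses are the faces of an icosahedron with four pairwise disjoint faces omitted. Unsatisfiability can also be checked directly. Comparing clauses within rows shows that variables with the same letter are equal. Summing the first column then gives $3(a+b+c+d)=4$.

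This formula contradicts the theorem in~\cite[Section~6]{HMR}. The proof there 3-colors the faces of an auxiliary cubic graph, which requires all of these faces to have even length. However, a face of length $p>4$ in the SAT graph contributes a face of length $p/2$ to the auxiliary graph. In our example, each omitted triangle gives $p=6$.

\subsection{Clause Gadgets}
Three strands cross at a vertex, whereas three tracks only touch. We convert crossing into touching with a plane multigraph $J$ on the 12 vertices $u_i,v_i,u'_i,v'_i$, where $i=1,2,3$ modulo 3.

Draw a hexagon $u_1v_3u_2v_1u_3v_2$, its primed copy inside it, and the triangle $u'_1u'_2u'_3$ inside that copy. Join $u_i$ to $u'_i$ by two parallel edges, and $v_i$ to $v'_i$ by four parallel edges. Give each $u_i$ two ports. All degrees are now 6; see Figure~\ref{fig:large}(a). Following opposite edges splits $J$ into nine strands, three for each $i$:
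\begin{itemize}
\item an open strand $m_i$ that runs from a port through $u_{i+1},u'_{i+1},u'_{i+2},u_{i+2}$ to a port;
\item the 6-cycle $s_i=v_{i+1}u_iv_{i+2}v'_{i+2}u'_iv'_{i+1}$;
\item the 2-cycle $t_i$ formed by the first and last of the four edges $v_iv'_i$.
\end{itemize}
The ends of $m_i$ are the two ports nearest to $v_i$ along the outer face. Hence they are consecutive among the ports.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.9]
\foreach \i/\t in {1/0,2/120,3/240}{
 \node[var] (u\i) at (\t:2.4) {$u_\i$};
 \node[var] (v\i) at (\t+180:2.4) {$v_\i$};
 \node[var] (U\i) at (\t:1.1) {$u'_\i$};
 \node[var] (V\i) at (\t+180:1.1) {$v'_\i$};
 \draw (u\i)--(\t+8:3.1) (u\i)--(\t-8:3.1);
 \draw (u\i) to[bend left=18] (U\i); \draw (u\i) to[bend right=18] (U\i);
 \foreach \b in {11,35}{\draw (v\i) to[bend left=\b] (V\i); \draw (v\i) to[bend right=\b] (V\i);}}
\draw (u1)--(v3)--(u2)--(v1)--(u3)--(v2)--(u1);
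\draw (U1)--(V3)--(U2)--(V1)--(U3)--(V2)--(U1)--(U2)--(U3)--(U1);
\node at (0,-3.1) {(a)};
\end{tikzpicture}\qquad
\begin{tikzpicture}[scale=.9]
\draw (0,0) circle (1.55);
\node[var] (o) at (0,0) {$o$};
\foreach \j in {0,...,11}{\node[var] (w\j) at (30*\j:1.55) {$w_{\j}$};}
\foreach \i/\a/\b/\c/\d in {0/0/1/2/3,1/4/5/6/7,2/8/9/10/11}{
 \node[var] (x\i) at (120*\i:2.8) {$x_\i$};
 \node[var] (y\i) at (120*\i+60:2.8) {$y_\i$};
 \draw (x\i)--(w\a) (w\b)--(y\i)--(w\d) (o)--(w\c);}
\draw (x0)--(y0)--(x1)--(y1)--(x2)--(y2)--(x0);
\node at (0,-3.1) {(b)};
\end{tikzpicture}
\caption{(a) The multigraph $J$. (b) The graph $Q$ of Section~\ref{sec:five}.}\label{fig:large}
\end{figure}

\begin{lemma}\label{lem:J}
Exactly three sets of strands of $J$ pass through every vertex exactly once, namely $\{m_i,s_i,t_i\}$ for $i=1,2,3$.
\end{lemma}
\begin{proof}
Identify each strand with its 0/1 indicator. The conditions at $u_i,u'_i$ and at $v_i,v'_i$ are, respectively,
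\[
s_i+m_{i+1}+m_{i+2}=1\qquad\text{and}\qquad t_i+s_{i+1}+s_{i+2}=1 .
\]
By the first family, at most one $m_i$ is 1. If none is, then all $s_i$ are 1, which violates the second family. If exactly one is, then the equations say that $s_i=t_i=m_i$ for all $i$.
\end{proof}

\begin{theorem}\label{th:four}
There is a linear parsimonious reduction from positive planar 1-in-3-SAT to its restriction to 3-connected formulas in which every variable has frequency 4.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:two}, we may start with a 2-connected formula $\Phi$. Let $M'$ be obtained from its track graph $M$ by replacing each vertex with a copy of $J$, so that the two ends of each $m_i$ lie on the same track. Each track then becomes one strand of $M'$. By Lemma~\ref{lem:J}, the strand covers of $M'$ are in bijection with the solutions of $\Phi$.

It remains to check that Lemma~\ref{lem:strand} applies. The multigraph $M'$ is plane, loopless and 6-regular. Each copy of $J$ has a spanning hexagonal prism, so it is 3-connected. An edge cut of $M'$ with at most two edges therefore splits no copy and is a cut of $M$, contrary to Lemma~\ref{lem:track}. Now delete a vertex of one copy. The rest of that copy is connected and keeps at least four ports. The other copies form a connected graph by Lemma~\ref{lem:track}. Hence $M'$ has no cut vertex.
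\end{proof}

\section{Positive Planar 3-Connected 1-in-3-SAT with Frequencies Five and Six}\label{sec:five}
In this section we simulate a variable of frequency 3 by variables of frequencies 5 and 6. We first obtain false values from variants of the second extremal example of Section~\ref{sec:unsat}.

\subsection{Constant Gadgets}
\begin{lemma}\label{lem:Z}
For $r\in\{4,6\}$ there is a solid gadget $Z_r$ with $r$ outputs and no inputs, with clauses of size 3 and frequencies in $\{5,6\}$, that has exactly one solution. In this solution all outputs are false.
\end{lemma}
\begin{proof}
Let $P_6$ be the cubic polyhedron with two opposite hexagons separated by two rings of six pentagons. Let $P_4$ be obtained from the dodecahedron by subdividing two nonadjacent edges of a face and joining the two new vertices. This operation preserves 3-connectivity, and $P_4$ has one quadrilateral, two hexagons and ten pentagons. Embed $P_r$ with an outer face of length $r$.

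Put a \emph{center} in each inner face and join it to all vertices of that face. The resulting plane graph $P_r^+$ is 3-connected. The variables of $Z_r$ are the vertices of $P_r^+$, the clauses are its inner triangular faces, and each outer vertex has one output. The closure of $Z_r$ is $R(P_r^+)$, so $Z_r$ is solid by Lemma~\ref{lem:radial}. A center has frequency 5 or 6, an inner vertex of $P_r$ has frequency 6, and an outer vertex has frequency $4+1=5$.

Making precisely the centers true is a solution. Conversely, in any solution the center of a pentagon is true, since otherwise the values around the pentagon would alternate. If a center is true, then all vertices of its face are false. Every adjacent inner face then has an edge with two false ends, so its center is true. The inner faces are connected under adjacency, and hence the solution is unique.
\end{proof}

\subsection{Variable Gadgets}
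Let $Q$ be the plane graph in Figure~\ref{fig:large}(b). It has an outer hexagon $x_0y_0x_1y_1x_2y_2$, an inner cycle $W=w_0w_1\cdots w_{11}$, a central vertex $o$, and the edges
\[
x_iw_{4i},\qquad y_iw_{4i+1},\qquad ow_{4i+2},\qquad y_iw_{4i+3}\qquad(i=0,1,2).
\]
Its inner faces are nine quadrilaterals and three hexagons. Each $x_i$ lies on two inner faces, and every other vertex lies on three. The graph is bipartite, and one class consists of $o$, the $x_i$, and the $w_j$ with $j$ odd.

To see that $Q$ is 3-connected, delete two vertices. If neither is on $W$, then every remaining vertex is on $W$ or adjacent to it. If exactly one is on $W$, then $W$ and the hexagon both stay connected, an edge between them survives, and $o$ (if present) keeps a neighbor on $W$. If both are on $W$, then every remaining $w_j$ is adjacent to the hexagon or to $o$, and one of the three paths $o\,w_{4i+2}\,w_{4i+1}\,y_i$ survives.

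The \emph{variable gadget} has a variable for each vertex of $Q$, with an output at each of $x_0,x_1,x_2$. In every inner face $F$, of length $r$ say, we place a copy of $Z_r$. For each edge $uv$ of $F$, we draw inside $F$ a clause $(u,v,z)$, where $z$ runs through the outputs of this copy in cyclic order. The edges of $Q$ itself are erased.

\begin{lemma}\label{lem:var}
The variable gadget is solid, has clauses of size 3 and frequencies in $\{5,6\}$, and has exactly two solutions. Its three outputs are all true in one solution and all false in the other.
\end{lemma}
\begin{proof}
A vertex of $Q$ is in two clauses for each inner face on which it lies. So the $x_i$ have frequency $4+1=5$, and the other vertices of $Q$ have frequency 6. By Lemma~\ref{lem:Z}, the solutions correspond to the two proper 2-colorings of $Q$, in which $x_0,x_1,x_2$ have the same color.

Let $Q^+$ be the gadget without its outputs, with the copy of $Z_r$ in each face $F$ contracted to a vertex $z_F$. We show that $Q^+$ is 3-connected. Delete two of its vertices. Every edge of $Q$ is represented in $Q^+$ by one or two paths through a clause, and a deleted clause affects only one edge. Since $Q$ is 3-connected, its surviving vertices lie in one component. Each $z_F$ has at least four paths to vertices of $Q$ that share only $z_F$: pass through the clause of each edge of $F$ to the clockwise end of that edge. So each surviving $z_F$ lies in the same component. Finally, each surviving clause keeps one of its three neighbors.

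Adding a vertex adjacent to $x_0,x_1,x_2$ keeps $Q^+$ 3-connected. By Lemma~\ref{lem:con}(i), so does restoring the copies of $Z_r$. The result is the closure of the gadget.
\end{proof}

\begin{theorem}\label{th:five}
There is a linear parsimonious reduction from positive planar 1-in-3-SAT to its restriction to 3-connected formulas in which every variable has frequency 5 or 6.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:three} and replace each variable by a variable gadget. The claim follows from Lemmas~\ref{lem:con}(i) and~\ref{lem:var}.
\end{proof}

\section{Positive Planar 3-Connected 1-in-4-SAT and 1-in-5-SAT}\label{sec:long}
In this section $k\in\{4,5\}$. We enlarge the clauses of a cubic formula to size $k$ by adding false variables to three clauses at a time.

\begin{lemma}\label{lem:Y}
There is a solid gadget $Y_k$ with $3(k-3)$ outputs and no inputs, with clauses of size $k$ and all frequencies 3, that has a solution. In every solution all outputs are false.
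\end{lemma}
\begin{proof}
Let $P$ be the cube if $k=4$ and the dodecahedron if $k=5$. Delete one variable $v$ from $R(P)$ and keep its three edges as inputs. We call this gadget a \emph{comparator}. It is solid by Lemma~\ref{lem:radial}. It has 6 or 12 clauses and every true variable covers three of them, so the number of true inputs is divisible by 3. Thus the inputs are equal in every solution.

The comparator has a solution with all inputs false. In the cube, make two antipodal vertices true. In the dodecahedron, make the four vertices of an inscribed regular tetrahedron true. In both cases no two chosen vertices share a face, so by counting they cover every face once. By symmetry we can choose them to avoid $v$.

Put $s=3(k-1)$ and $r=s+3(k-3)$. Draw a cycle $z_1g_1z_2g_2\cdots z_rg_r$, with indices modulo $r$. The $z_j$ are variables and the $g_j$ are placeholders for comparators. Add the following.
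\begin{itemize}
\item Inside the cycle, for $1\le i\le r/3$, add a variable $h_i$ adjacent to $g_{3i-1},g_{3i},g_{3i+1}$.
\item Outside the cycle, add a variable $t$ and three clauses. Split $z_1,\ldots,z_s$ into three runs of $k-1$ consecutive variables. Each clause consists of $t$ and one run.
\item Give each of $z_{s+1},\ldots,z_r$ an output.
\end{itemize}
The gadget $Y_k$ is obtained by replacing each $g_j$ with a comparator. It is plane and has the required degrees. The comparators force all $z_j$ to be equal. Some clause contains two of them, so they are all false. Conversely, making $t$ true and all $z_j$ and $h_i$ false extends to a solution.

By Lemma~\ref{lem:con}(i), it remains to show that the closure is 3-connected before the comparators are inserted. Let $\omega$ be its new vertex, and delete two vertices. Every vertex off the cycle has three paths to the cycle that share only their first vertex. Hence it suffices to connect the surviving vertices of the cycle. This is immediate unless both deleted vertices are on the cycle and split it into two nonempty arcs.

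If one arc contains no $z_j$, then it is a single vertex $g_j$, and its neighbor $h_i$ joins it to the other arc. So suppose that both arcs contain some $z_j$. The survivors of the group $\{z_1,\ldots,z_s\}$ are connected through $t$, and those of the group $\{z_{s+1},\ldots,z_r\}$ are connected through $\omega$. We are done unless the survivors of the first group lie in one arc and those of the second group lie in the other. In that case each of the disjoint paths $z_sg_sz_{s+1}$ and $z_rg_rz_1$ contains one of the two deleted vertices. Then $g_{s-1}$ and $g_{s+1}$ lie in different arcs, and $h_{s/3}$ joins them.
\end{proof}

\begin{theorem}\label{th:long}
For $k\in\{4,5\}$, there is a linear reduction from positive planar 1-in-3-SAT to positive planar 3-connected 1-in-$k$-SAT with all frequencies 3. It multiplies the number of solutions by a positive integer computable in polynomial time.
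\end{theorem}
\begin{proof}
Use Theorem~\ref{th:three} to obtain a cubic 3-connected formula $\Phi$. Replace the vertices of its track graph by prism gadgets once more. As in the proof of that theorem, the result $\Phi'$ is cubic, planar and 3-connected, and has as many solutions as $\Phi$.

We partition the clauses of $\Phi'$ into triples, each with a face of its own. The clauses $B_1,B_2,B_3$ of a prism gadget lie on its central hexagonal face. Every other clause receives exactly one track edge as an input. Since $\Phi$ is cubic, each track has three edges, and they enter three distinct clauses. These clauses lie on the face of $\Phi'$ that arises from the face bounded by the track.

Place a copy of $Y_k$ in the face of each triple, and join $k-3$ consecutive outputs to each of the three clauses. The new formula is planar, has clauses of size $k$ and frequencies 3, and is 3-connected by Lemma~\ref{lem:con}(ii). All added entries are false in every solution. So each copy multiplies the number of solutions by the number of solutions of $Y_k$, which is a positive constant.
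\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Membership in NP and in \#P is clear. In each of the cases (a)--(c), one of Theorems~\ref{th:three}, \ref{th:four}, \ref{th:five} and~\ref{th:long} produces planar 3-connected $(K,D)$-formulas. Together with Lemma~\ref{lem:source}, this proves NP-hardness and \#P-hardness. It also maps a 3-SAT formula with $s$ clauses to a SAT graph with $N=O(s^2)$ vertices. An algorithm with running time $2^{o(\sqrt N)}$ would then solve 3-SAT in $2^{o(s)}$ time, which contradicts ETH by the sparsification lemma~\cite{IPZ}.

Conversely, suppose that some planar $(K,D)$-formula is satisfiable. Let $k$ be its least clause size and $d$ its least frequency. Its SAT graph is planar and bipartite, so its number $e$ of edges satisfies $e\le2(e/k+e/d)-4$. Hence $1/k+1/d>1/2$, and $(k,d)$ is one of $(3,3)$, $(4,3)$, $(5,3)$, $(3,4)$ and $(3,5)$. The first three pairs give (a), and the fourth gives (b). For the last pair we have $n_3=n_4=0$, so Theorem~\ref{th:euler} gives $n_6\ge20$. Thus $6\in D$, and (c) holds.
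\end{proof}

\section{Conclusions}\label{sec:con}
We have classified exact satisfiability of positive planar 3-connected formulas by clause sizes and frequencies. There are five minimal hard restrictions $(K,D)$:
\[
(\{3\},\{3\}),\qquad(\{4\},\{3\}),\qquad(\{5\},\{3\}),\qquad(\{3\},\{4\}),\qquad(\{3\},\{5,6\}).
\]
A restriction that contains none of them has no satisfiable instance. Without 3-connectivity, degrees 1 and 2 become possible, and nontrivial polynomial cases such as perfect matching appear.

\bigskip\noindent
\textbf{Open Problem 1.} What is the complexity of exact satisfiability of planar $(K,D)$-formulas for arbitrary sets $K$ and $D$ of positive integers?
\bigskip

Our reductions for frequencies 5 and 6 and for clause sizes 4 and 5 use gadgets with three ports, which create many cuts of size three.

\bigskip\noindent
\textbf{Open Problem 2.} Which of the five restrictions remain NP-complete if every 3-vertex cut of the SAT graph must be the neighborhood of a vertex?

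\begin{thebibliography}{99}
\bibitem{BGG} G.~Brinkmann, S.~Greenberg, C.~Greenhill, B.~D. McKay, R.~Thomas, and P.~Wollan. Generation of simple quadrangulations of the sphere. \emph{Discrete Math.}, 305:33--54, 2005.
\bibitem{CF} J.-Y. Cai and A.~Z. Fan. Planar 3-way edge perfect matching leads to a Holant dichotomy. arXiv:2303.16705, 2023.
\bibitem{CFGW} J.-Y. Cai, Z.~Fu, H.~Guo, and T.~Williams. A Holant dichotomy: Is the FKT algorithm universal? In \emph{Proc.\ FOCS}, 2015. arXiv:1505.02993.
\bibitem{DF} M.~E. Dyer and A.~M. Frieze. Planar 3DM is NP-complete. \emph{J. Algorithms}, 7:174--184, 1986.
\bibitem{Gon} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret.\ Comput.\ Sci.}, 38:293--306, 1985.
\bibitem{HMR} M.~M. Hasan, D.~Mondal, and M.~S. Rahman. Positive planar satisfiability problems under 3-connectivity constraints. arXiv:2108.12500, 2021.
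\bibitem{HMRS} H.~B. Hunt~III, M.~V. Marathe, V.~Radhakrishnan, and R.~E. Stearns. The complexity of planar counting problems. \emph{SIAM J. Comput.}, 27:1142--1167, 1998. arXiv:cs/9809017.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput.\ System Sci.}, 63:512--530, 2001.
\bibitem{Kra} J.~Kratochv\'{\i}l. A special planar satisfiability problem and a consequence of its NP-completeness. \emph{Discrete Appl.\ Math.}, 52:233--252, 1994.
\bibitem{Lar} P.~Laroche. Planar 1-in-3 satisfiability is NP-complete. ASMICS Workshop on Tilings, ENS Lyon, 1992.
\bibitem{Lic} D.~Lichtenstein. Planar formulae and their uses. \emph{SIAM J. Comput.}, 11:329--343, 1982.
\bibitem{LT} R.~J. Lipton and R.~E. Tarjan. Applications of a planar separator theorem. \emph{SIAM J. Comput.}, 9:615--627, 1980.
\bibitem{MIT1} MIT Hardness Group, Z.~Abel, E.~D. Demaine, J.~Diomidova, J.~Li, and Z.~Zhou. Planar graph orientation frameworks, applied to KPlumber and polyomino tiling. arXiv:2603.03488, 2026.
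\bibitem{MIT2} MIT Hardness Group, J.~Brunner, E.~D. Demaine, D.~Hendrickson, and J.~Li. Tetris is hard with just one piece type. arXiv:2603.09958, 2026.
\bibitem{MR} C.~Moore and J.~M. Robson. Hard tiling problems with simple tiles. \emph{Discrete Comput.\ Geom.}, 26:573--590, 2001.
\bibitem{MuR} W.~Mulzer and G.~Rote. Minimum-weight triangulation is NP-hard. \emph{J. ACM}, 55(2), 2008.
\bibitem{Pil} A.~Pilz. Planar 3-SAT with a clause/variable cycle. \emph{Discrete Math.\ Theor.\ Comput.\ Sci.}, 21(3), \#18, 2019.
\bibitem{Sch} T.~J. Schaefer. The complexity of satisfiability problems. In \emph{Proc.\ STOC}, pages 216--226, 1978.
\end{thebibliography}
\end{document}
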